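# Tight Regret Bounds for Monotone Stochastic Optimization under Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online-to-offline reduction turns a solver for a stochastic optimization problem with known distributions into a learner that sees only the variables it probes. For strongly monotone problems with $n$ variables and horizon $T$, Hu and Ghuge (2026) obtain regret $O(\sqrt{nT}\log^{3/2}(2nT))$ and ask whether $O(\sqrt{nT})$ is possible.

We show that it is not, and that the minimax regret is $\Theta(\sqrt{nT\log 2n})$ for all $T\ge n\log^5 2n$. For $T\ge n^3\log^7 2n$, one oracle call per round attains this rate. At shorter horizons, one call per round gives $O(\sqrt{nT}\log 2n+n\log^3 2n)$.

We also settle their other open question. Under weak monotonicity and bounded coordinate variation, we give an oracle-efficient algorithm with approximation regret $\widetilde O(\sqrt{nT})$, improving on $\widetilde O(n^{3/4}\sqrt T)$. For known supports of size $k$, the same method reduces the dependence on $k$ from $\sqrt k$ to $\sqrt{\log k}$.

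## 1 Introduction

In problems such as Pandora's box and stochastic knapsack, a policy probes independent random variables one at a time and reacts to what it sees. If the distributions are unknown, they must be learned from these probes. Agarwal et al. (2026) showed that when the optimal value is monotone in the distributions, an offline algorithm yields a learner with regret $\widetilde O(n\sqrt T)$, under finite-support or regularity assumptions.

For *strongly* monotone problems, Hu and Ghuge (2026) improved this to $O(\sqrt{nT}\log^{3/2}(2nT))$, and Zhuo and Nagarajan (2026) proved the same rate. The known lower bound is $\Omega(\sqrt{nT})$. For weakly monotone problems the gap is polynomial, in $n$ or in the support size. This raises the question: *What is the minimax regret of monotone stochastic optimization, and does square-root dependence on $n$ require strong monotonicity?*

We show that under strong monotonicity every logarithm of $T$ can be removed, while a factor $\sqrt{\log n}$ is unavoidable. We then show that weak monotonicity and bounded variation give the same rate up to logarithmic factors.

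**Organization.** This section contains the model, results and background. Section 2 treats strongly monotone problems and Section 3 treats weakly monotone ones. Section 4 gives applications, and Section 5 lists what remains open.

### 1.1 Problem Setup

**Stochastic optimization.** We use the model of Hu and Ghuge (2026). Item $i\in[n]$ has an independent value $X_i\sim D_i$ on $[0,1]$, with CDF $F_i$. Put $\mathbf D=\prod_iD_i$. A policy $\sigma$ is a deterministic decision tree that probes each item at most once, and $S$ denotes the set it probes. Its reward $r_\sigma$ is a function of its transcript and lies in a known interval of length $G$. The feasible class does not depend on the distributions, and all maps are measurable.

Write $R(\sigma\mid\mathbf P)$ for the expected reward under a product distribution $\mathbf P$, and set
$$\mathrm{OPT}(\mathbf P)=\max_\sigma R(\sigma\mid \mathbf P),\qquad \Delta(\sigma)=\mathrm{OPT}(\mathbf D)-R(\sigma\mid\mathbf D),\qquad \pi_i(\sigma)=\mathbb P_{\mathbf D}(i\in S).$$
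An exact oracle $\mathcal O$ maps $\mathbf P$ to an optimal policy. For nonnegative rewards, an $\alpha$-approximation oracle returns a possibly random policy of expected value at least $\alpha\,\mathrm{OPT}(\mathbf P)$.

**The online semi-bandit setting.** In each of $T\ge n$ rounds, the learner runs a policy $\sigma^t$ on a fresh draw from the unknown $\mathbf D$ and sees the values in its probed set $S^t$. Abbreviate $\Delta_t=\Delta(\sigma^t)$ and $\pi_i^t=\pi_i(\sigma^t)$. The regret is $R(T)=\sum_t\Delta_t$. The $\alpha$-regret uses the benchmark $\alpha\,\mathrm{OPT}(\mathbf D)$ instead.

### 1.2 Results and Techniques

Write $P\preceq Q$ if $F_P\ge F_Q$, and order product distributions coordinatewise.

**Definition 1.1.** A problem is *weakly monotone* if $\mathbf P\preceq\mathbf Q$ implies $\mathrm{OPT}(\mathbf P)\le \mathrm{OPT}(\mathbf Q)$. An exact oracle *witnesses strong monotonicity* if, in addition, $\mathbf P\preceq\mathbf Q$ implies $R(\mathcal O(\mathbf P)\mid\mathbf Q)\ge\mathrm{OPT}(\mathbf P)$.

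Down-monotone problems reduce to this case by reflecting the values. With an exact oracle, minimization reduces to it by negating the costs.

**Theorem 1.2 (Informal).** *The minimax regret of strongly monotone problems is $\Theta(G\sqrt{nT\log 2n})$ for $T\ge n\log^52n$. For $T\ge n^3\log^72n$, it is attained with one oracle call per round. The lower bound holds under full feedback.*

The earlier analyses place three logarithms under the square root. One comes from a union bound, one from the harmonic sum of inverse sample counts, and one from the tail scales of a marginal. Only the last is intrinsic, and only $O(\log n)$ scales matter.

Our main tool refines the Hellinger stability bound of the earlier papers into a first-order expansion of a policy's value (Lemma 2.4). Linearity implies that shrinking the optimism by a constant factor shrinks its effect by that factor. This gives a contraction, which replaces the harmonic sum. To avoid the union bound, we shade by a random, inflated copy of the sampling error, so that one convex potential controls both the error and the optimism.

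**Theorem 1.3 (Informal).** *For a weakly monotone problem whose $\alpha$-approximation oracle returns policies of uniformly bounded coordinate variation, an oracle-efficient algorithm has expected $\alpha$-regret $\widetilde O(G\sqrt{nT})$.*

Hu and Ghuge prove that their own algorithm cannot beat $n^{3/4}\sqrt T$ here, because the oracle can overfit the shaded empirical distribution. We use that distribution only as a constraint. The oracle's input is learned by multiplicative updates that penalize the values on which its policies do well.

### 1.3 Preliminaries

Throughout, $C$ is an absolute constant that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{D}$ for the $L^2(D)$ norm, and $\|\mu\|_1$ for the total mass of $|\mu|$.

An item is chosen before its value is seen. We may therefore read its successive observations from an i.i.d. sequence. Let $\widehat D_{i,m}$ be the empirical distribution of the first $m$ of them, with CDF $\widehat F_{i,m}$. For the same reason, if $f_i$ is determined before $i$ is probed, then
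$$\mathbb E\sum_{i\in S}f_i(X_i)=\mathbb E\sum_{i\in S}\int f_i\,dD_i.\tag{1}$$
We also use the *counting identity* of Agarwal et al. (2026): $\mathbb E[a\pi_i^t]=\mathbb E[a\mathbf 1\{i\in S^t\}]$ for any $a\ge0$ known when $\sigma^t$ is chosen.

We need four standard facts.

- **DKW inequality** (Massart, 1990). $\mathbb P(\|\widehat F_{i,m}-F_i\|_\infty>\lambda)\le2e^{-2m\lambda^2}$.
- **KMT coupling** (Komlós, Major and Tusnády, 1975). One can couple $m$ independent uniform samples, with empirical CDF $H_m$, and a Brownian bridge $B$ so that for all $\lambda\ge0$,
$$\mathbb P\Big(\sup_u|m(H_m(u)-u)-\sqrt mB(u)|>C\log 2m+\lambda\Big)\le Ce^{-\lambda/C}.$$
- **Pythagorean inequality** (Csiszár, 1975). Suppose $P'$ attains a finite minimum of $\mathrm{KL}(\cdot\|P)$ over a closed convex set $\mathcal K$ of distributions on a finite set. Then $\mathrm{KL}(Q\|P')\le\mathrm{KL}(Q\|P)$ for all $Q\in\mathcal K$.
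- **Integration by parts** (see Hu and Ghuge, 2026, Appendix A.3). If $g$ has pointwise total variation $V$, then $|\int g\,d(P-Q)|\le V\|F_P-F_Q\|_\infty$.

A *noise vector* $Z\in\mathbb R^L$ has independent coordinates distributed as $1+|N(0,1)|$. The chi-square tail bound gives
$$\mathbb P\big(\|Z\|^2>C(L+\lambda)\big)\le e^{-\lambda}.\tag{2}$$

### 1.4 Further Related Work

Shading, and the sandwich argument under strong monotonicity, come from Guo, Huang and Zhang (2019) and Guo et al. (2021). For supports of size $k$, Zhuo and Nagarajan (2026) obtain $\widetilde O(\sqrt{nkT})$ under weak monotonicity. Harada, Kawase and Sumita (2026) obtain this rate without monotonicity, and show that it is then tight. They also obtain $\widetilde O(\sqrt{nT})$ by optimistic dynamic programming under a level-set condition, which weak monotonicity and bounded variation do not imply.

Several of our ingredients have precedents. The potential in Section 2.2 is a localized Gaussian width of the kind used in experimental design by Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). One-sided noise appears in optimistic Bayesian sampling (May et al., 2012). For rarely seen items we combine the uniform shift of Agarwal et al. with a MOSS radius (Audibert and Bubeck, 2009). Ye et al. (2025) use such radii to remove $\log T$ in combinatorial semi-bandits. The update in Section 3 is a variant of Prod (Cesa-Bianchi et al., 2007), applied to the continuation values that Hu and Ghuge use in their analysis.

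## 2 Strongly Monotone Stochastic Optimization

This section proves the following theorem and a matching lower bound.

**Theorem 2.1.** *Let $\mathcal O$ be an exact oracle witnessing strong monotonicity. Each of the following bounds on $\mathbb E[R(T)]$ is achieved by a semi-bandit algorithm that calls $\mathcal O$ only on finitely supported distributions.*

*(a) $CG\big(\sqrt{nT\log 2n}+n^2\log^42n\big)$, with one call per round and no knowledge of $T$.*

*(b) $CG\big(\sqrt{nT}\,\log 2n+n\log^32n\big)$, with one call per round.*

*(c) $CG\big(\sqrt{nT\log 2n}+n\log^32n\big)$, with exponential computation.*

Together with the trivial bound $GT$, part (b) is always $O(G\sqrt{nT}\log^{3/2}2n)$. It improves on the earlier bound by an unbounded factor whenever $T/(n\log^32n)\to\infty$. In the upper-bound proofs we normalize rewards to $[0,1]$.

### 2.1 Constructing Optimistic Distributions

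We shade each tail scale by a separate amount. Fix $L\ge1$. For $u\in[0,1]$ and $z\in\mathbb R^L$, put $\bar u=\min\{u,1-u\}$ and
$$\phi_j(u)=\min\{2^j\bar u,2^{-j}\},\qquad \phi_z=\sum_{j=1}^Lz_j\phi_j,\qquad s_z(u)=u-\phi_z(u).$$
These functions satisfy
$$\int_0^1(\phi_z')^2\le6\|z\|^2,\qquad|\phi_z(u)|\le\|z\|\min\{1,4\sqrt{\bar u}\},\qquad|\phi_z(u)-\phi_z(v)|\le2\|z\|_1|\sqrt{\bar u}-\sqrt{\bar v}|.\tag{3}$$
The first bound holds because the matrix $\int\phi_j'\phi_k'=2\cdot2^{-|j-k|}$ has row sums at most $6$. The second follows by summing geometric series. The third holds because $\phi_j$ is $2$-Lipschitz in $\sqrt{\bar u}$.

For $z\ge0$ and $b\ge0$, let $\mathsf{Sh}_{z,b}(P)$ be the distribution on $[0,1]$ whose CDF on $[0,1)$ is $(s_z(F_P)-b)_+$. This is a valid CDF: the function $(s_z-b)_+$ is continuous, convex, nonnegative and zero at $0$, hence nondecreasing.

The next lemma says that sampling error is itself dominated by a random shading.

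**Lemma 2.2 (Envelope).** *Let $\widehat F$ be the empirical CDF of $m$ samples from $F$. The samples can be coupled with a noise vector $Z$ and a variable $\tau\ge0$ so that, with $\zeta=c_0Z/\sqrt m$ for an absolute constant $c_0$, every $z\in\mathbb R^L$ satisfies*
$$s_{z+\zeta}(F)-e(z)\le s_z(\widehat F)\le s_{z-\zeta}(F)+e(z),\qquad e(z):=\tau+2\|z\|_1(4\|\zeta\|+\sqrt\tau).$$
*For $\lambda\ge1$, we have $\tau\le C\big((\lambda+\log2m)/m+\lambda2^{-L}/\sqrt m\big)$ with probability at least $1-e^{-\lambda}$.*

*Proof.* Generate the samples by the quantile transform, so that $\widehat F=H_m(F)$. Apply the KMT coupling, and write $B(u)=W(u)-uW(1)$ for a Brownian motion $W$.

The set $J_j=\{u:4^{-j}\le\bar u\le4^{1-j}\}$ consists of at most two intervals. Let $o_j$ be the sum of the oscillations of $W$ on them. The variables $2^jo_j$, $j\ge1$, are independent, and they are uniformly subgaussian by the reflection principle. A quantile coupling therefore gives independent copies $Z_j$ of $1+|N(0,1)|$ with $2^{j+1}o_j\le c_0Z_j$.

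Let $u\in J_j$, so that $2^k\phi_k(u)=1$ for $k\ge j$. If $u\le1/2$, then $|W(u)|\le\sum_{k\ge j}o_k$. If $u\ge 1/2$, the same bound holds for $|W(1)-W(u)|$. Moreover $|W(1)|\le\sum_ko_k$, and $\bar u\le2^k\phi_k(u)$ for all $k$. In either case,
$$|B(u)|\le\sum_{k\ge j}o_k+\bar u\,|W(1)|\le c_0\sum_{k\ge1}Z_k\phi_k(u).$$
Take $Z=(Z_1,\dots,Z_L)$. Then $|\widehat F-F|\le\phi_\zeta(F)+\tau$, where $\tau$ is the KMT error divided by $m$, plus $c_0m^{-1/2}\sum_{k>L}2^{-k}Z_k$. The last sum is $2^{-L}$ times a convex combination of the $Z_k$. That combination has a bounded exponential moment, which gives the tail bound on $\tau$.

Finally, put $u=\widehat F(x)$ and $v=F(x)$. By (3), $|\bar u-\bar v|\le4\|\zeta\|\sqrt{\bar v}+\tau$, and hence $|\sqrt{\bar u}-\sqrt{\bar v}|\le4\|\zeta\|+\sqrt\tau$. The third bound in (3) completes the proof. ∎

Shading the true marginal is a linear perturbation. Let $X_i=F_i^{-1}(V)$ with $V$ uniform, and define $y_{i,z}(X_i)=-\mathbb E[\phi_z'(V)\mid X_i]$. This function is linear in $z$, has mean zero, and satisfies $\|y_{i,z}\|_{D_i}^2\le6\|z\|^2$. The signed measure $\nu_{i,z}=(1+y_{i,z})D_i$ has distribution function $s_z(F_i)$.

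**Lemma 2.3 (Sandwich).** *Let $E$ be a distribution on $[0,1]$, let $z\in\mathbb R^L$, and let $\kappa\ge0$.*

*(a) If $F_E\le(s_z(F_i)+\kappa)_+$ on $[0,1)$, some distribution $Q\preceq E$ has $\|Q-\nu_{i,z}\|_1\le C(\|z\|^2+\kappa)$.*

*(b) If $F_E\ge s_z(F_i)-\kappa$ on $[0,1)$, the same bound holds for some $Q\succeq E$ that is absolutely continuous with respect to $D_i+\delta_1$.*

*Proof.* Since $(-1-y)_+\le y^2/4$, the negative part of $\nu_{i,z}$ has mass $\delta\le\frac32\|z\|^2$. Its normalized positive part $P$ satisfies $\|P-\nu_{i,z}\|_1\le2\delta$, so $|F_P-s_z(F_i)|\le2\delta$. For (a), move the highest $\min\{1,\kappa+2\delta\}$ of the mass of $P$ to $0$. For (b), move the lowest such mass to $1$. ∎

### 2.2 The Online Algorithm and Its Analysis

For a policy $\sigma$, define $w_\sigma\in\mathbb R^{n\times L}$ by
$$\langle w_\sigma,z\rangle=\mathbb E_{\mathbf D}\Big[r_\sigma\sum_{i\in S}y_{i,z_i}(X_i)\Big]\qquad\text{for }z=(z_1,\dots,z_n).$$

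**Lemma 2.4 (Linearization).** *For every $\sigma$ and $z$, we have $|\langle w_\sigma,z\rangle|^2\le6\sum_i\pi_i(\sigma)\|z_i\|^2$. For every product distribution $\mathbf Q$,*
$$\big|R(\sigma\mid\mathbf Q)-R(\sigma\mid\mathbf D)-\langle w_\sigma,z\rangle\big|\le C\sum_i\pi_i(\sigma)\big(\|z_i\|^2+\|Q_i-\nu_{i,z_i}\|_1\big).$$

We defer the proof to the end of this subsection and record two consequences. Put $v(\mathbf E)=\mathrm{OPT}(\mathbf E)-\mathrm{OPT}(\mathbf D)$.

Suppose each $E_i$ satisfies the hypothesis of Lemma 2.3(a) with $(z_i,\kappa_i)$. Weak monotonicity gives $\mathrm{OPT}(\mathbf E)\ge R(\sigma\mid\mathbf Q)$, so for every $\sigma$,
$$v(\mathbf E)+\Delta(\sigma)\ge\langle w_\sigma,z\rangle-C\sum_i\pi_i(\sigma)(\|z_i\|^2+\kappa_i).\tag{4}$$
Suppose instead that each $E_i$ satisfies the hypothesis of Lemma 2.3(b), and let $\sigma=\mathcal O(\mathbf E)$. Strong monotonicity gives $\mathrm{OPT}(\mathbf E)\le R(\sigma\mid\mathbf Q)$, so
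$$v(\mathbf E)+\Delta(\sigma)\le\langle w_\sigma,z\rangle+C\sum_i\pi_i(\sigma)(\|z_i\|^2+\kappa_i).\tag{5}$$

The algorithm uses $L=\lceil\log_22n\rceil$ and $A=8c_0$. In phase $\ell$ it uses
$$m_\ell=4^\ell,\qquad T_\ell=nm_\ell,\qquad\beta(m)=A'\sqrt{\big(L+\log(m_\ell/m)\big)/m},$$
where $A'\ge2$ is a sufficiently large absolute constant.

> **Algorithm 1.** Start with $M_i=1$ for all $i$. For $\ell=0,1,2,\dots$:
>
> 1. Set $M_i\leftarrow\max\{M_i,m_\ell\}$ and discard all samples. Below, $N_i$ counts the samples of item $i$ collected so far in this phase, and $\widehat D_{i,m}$ refers to those samples.
> 2. *Replay stage.* For each main-stage round of the earlier phases, execute its policy once more.
> 3. *Main stage.* Call $i$ *promoted* once it has been probed $1024M_i$ times in this stage. In each of $T_\ell$ rounds $t$, put $M_i^t=256M_i$ if $i$ is promoted and $M_i^t=M_i$ otherwise. Draw fresh independent noise vectors $Z_i^t$ and set $z_i^t=2AZ_i^t/\sqrt{M_i^t}$. Execute $\sigma^t=\mathcal O(\mathbf E^t)$, where:
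>    - if $N_i\ge M_i$, then $E_i^t=\mathsf{Sh}_{z_i^t,0}(\widehat D_{i,M_i})$;
>    - if $1\le N_i<M_i$, then $E_i^t=\mathsf{Sh}_{0,\beta(m)}(\widehat D_{i,m})$, with $m$ the largest power of two not exceeding $\min\{N_i,m_\ell\}$;
>    - if $N_i=0$, then $E_i^t=\delta_1$.
> 4. Multiply $M_i$ by $256$ for every promoted item.

The sample size $M_i$ is fixed before its samples are drawn, so adaptivity does not bias $\widehat D_{i,M_i}$. Within a phase, promotion reduces only the added noise.

Fix a phase $\ell$ and put
$$\varepsilon_\ell=\sqrt{L/m_\ell}+n(L^2+\ell)/m_\ell.$$
Conditionally on the earlier phases, apply Lemma 2.2 to the first $M_i$ entries of each item's sample sequence, independently across items. Call the resulting objects $Z_i^0,\zeta_i,\tau_i,e_i$. For a main-stage round $t$, define
$$\kappa_i^t=e_i(z_i^t)+\sum_{m}\big(\|\widehat F_{i,m}-F_i\|_\infty-\tfrac12\beta(m)\big)_++\big(\|z_i^t\|-\tfrac12\beta(m_\ell)\big)_+,$$
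where $m$ ranges over the powers of two up to $m_\ell$. Let $b_i^t$ equal $0$, $\min\{1,\beta(m)\}$ and $1$ in the three cases of Step 3, respectively. Put
$$\mathrm{Err}_t=\sum_i\big(\|z_i^t\|^2+\|\zeta_i\|^2+\kappa_i^t+\pi_i^tb_i^t\big).$$

**Lemma 2.5.** *In every main-stage round, on $[0,1)$,*
$$s_{z_i^t+\zeta_i}(F_i)-\kappa_i^t-2b_i^t\le F_{E_i^t}\le\big(s_{z_i^t-\zeta_i}(F_i)+\kappa_i^t\big)_+.\tag{6}$$
*Summed over the main stage, $\sum_t\mathbb E[\mathrm{Err}_t]\le CT_\ell\varepsilon_\ell$.*

*Proof.* In the first case of Step 3, (6) is Lemma 2.2. In the third it is trivial. In the second, $\beta(m)\ge\beta(m_\ell)$ gives
$$F_i-\tfrac32\beta(m)-\kappa_i^t\le\widehat F_{i,m}-\beta(m)\le F_i-\|z_i^t\|+\kappa_i^t.$$
This implies (6) by (3), the left inequality being trivial when $b_i^t=1$.

We now bound the error terms. Since $M_i\ge m_\ell$, both $\|z_i^t\|^2$ and $\|\zeta_i\|^2$ have mean at most $CL/m_\ell$. Also $e_i(z)\le2\tau_i+5L\|z\|^2+4\|\zeta_i\|^2$, so
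$$\mathbb E[e_i(z_i^t)]\le C(L^2+\ell)/m_\ell+C/(n\sqrt{m_\ell}).$$
By DKW, the $m$th summand in $\kappa_i^t$ has mean at most $2m^{-1/2}e^{-m\beta(m)^2/2}\le2e^{-L}\sqrt m/m_\ell$. These means sum to at most $C/(n\sqrt{m_\ell})$. By (2), the mean of the last term of $\kappa_i^t$ obeys the same bound when $A'$ is large. Summed over items, all these terms contribute at most $C\varepsilon_\ell$ per round.

For $\pi_i^tb_i^t$, use the counting identity. Probes of $i$ made while $N_i<m_\ell$ contribute at most $1+\sum_mm\beta(m)\le C\sqrt{Lm_\ell}$. Over all items this is at most $CT_\ell\varepsilon_\ell$.

Any other probe has $b_i^t=0$, unless $M_i>m_\ell$ and the replay stage produced $J'<M_i$ samples of $i$. If $M_i>m_\ell$, then $M_i$ came from a promotion, so the earlier main stages probed $i$ a total of $J\ge4M_i$ times. Let $\Pi$ be the sum of $\pi_i(\sigma)$ over the policies of those rounds.

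A round with probing probability $\pi$ multiplies $(3/2)^Je^{-\Pi/2}$ by a factor of conditional mean $(1+\pi/2)e^{-\pi/2}\le1$. Given the earlier phases, $2^{-J'}$ has mean at most $e^{-\Pi/2}$. Hence $\mathbb E[(3/2)^J2^{-J'}]\le1$. On the exceptional event this variable is at least $(81/32)^{M_i}\ge2^{m_\ell}$, so the event has probability at most $2^{-m_\ell}$. Its total contribution is at most $nT_\ell2^{-m_\ell}\le T_\ell\varepsilon_\ell$. ∎

*Proof of Theorem 2.1(a).* Let $w_\sigma^+$ be the entrywise positive part of $w_\sigma$. For $z\ge0$, define the potential
$$\gamma(z)=\sup_\sigma\{\langle w_\sigma^+,z\rangle-\Delta(\sigma)\}.$$
It is nondecreasing and satisfies
$$0\le\gamma(z)\le\sqrt6\|z\|,\qquad\gamma(z/8)\le\gamma(z)/8,\qquad\langle w_\sigma,z\rangle\le\gamma(z)+\Delta(\sigma).$$
For a fixed vector $M$, let $\Gamma(M)=\mathbb E\,\gamma\big((AZ_i/\sqrt{M_i})_i\big)$, with independent noise vectors $Z_i$. This is nonincreasing in $M$. Let $\Gamma_\ell$ be the expectation of $\Gamma$ at the vector $M$ used in phase $\ell$.

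Fix a main-stage round $t$ of phase $\ell$ and any policy $\sigma$. Obtain $z'$ from $z^t$ by zeroing the entries where $w_\sigma$ is negative. The upper bound in (6) remains true with $z'$ in place of $z^t$. So (4) gives
$$v(\mathbf E^t)+C\,\mathrm{Err}_t\ge\langle w_\sigma^+,z^t\rangle-\langle w_\sigma,\zeta\rangle-\Delta(\sigma)\ge\langle w_\sigma^+,z^t\rangle-2\Delta(\sigma)-\gamma(\zeta).$$
Take the supremum over $\sigma$, and apply (5) with the lower bound in (6). This yields
$$2\gamma(z^t/2)+\Delta_t\le\gamma(\zeta)+\langle w_{\sigma^t},z^t+\zeta\rangle+C\,\mathrm{Err}_t.$$

Put $\xi_i^t=AZ_i^t/\sqrt{M_i}$ and $\xi_i^0=AZ_i^0/\sqrt{M_i}$. Then $\zeta=\xi^0/8$ and $z^t=\xi^t/8+u^t$, where $u_i^t=0$ for promoted items and $u_i^t=\frac{15}8\xi_i^t$ for the others. The properties of $\gamma$ give
$$2\gamma(z^t/2)+\tfrac34\Delta_t\le\tfrac18\gamma(\xi^t)+\tfrac14\gamma(\xi^0)+\langle w_{\sigma^t},u^t\rangle+C\,\mathrm{Err}_t.\tag{7}$$

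Both $\gamma(\xi^t)$ and $\gamma(\xi^0)$ have mean $\Gamma_\ell$. The noise $Z^t$ is independent of $M^t$, and the next phase's vector $M$ dominates $M^t$. Hence $\mathbb E\gamma(z^t/2)=\mathbb E\Gamma(M^t)\ge\Gamma_{\ell+1}$.

By (2), $\mathbb E\max_i\|Z_i^t\|^2\le CL$. In this main stage, an item is probed at most $1024M_i$ times before its promotion. Lemma 2.4, Cauchy–Schwarz and the counting identity therefore give
$$\sum_t\mathbb E\langle w_{\sigma^t},u^t\rangle\le C\sqrt{T_\ell L}\,\Big(\mathbb E\sum_t\sum_{i\text{ not promoted}}\frac{\pi_i^t}{M_i}\Big)^{1/2}\le C\sqrt{T_\ell Ln}\le CT_\ell\varepsilon_\ell.$$
Let $\bar\Delta_\ell$ be the average of $\mathbb E\Delta_t$ over the main stage. Averaging (7) and using Lemma 2.5, we obtain the contraction
$$2\Gamma_{\ell+1}+\tfrac34\bar\Delta_\ell\le\tfrac38\Gamma_\ell+C\varepsilon_\ell.$$
Since $\varepsilon_\ell\le4\varepsilon_{\ell+1}$, it follows that $\Gamma_{\ell+1}/\varepsilon_{\ell+1}\le\frac34\Gamma_\ell/\varepsilon_\ell+C$. Also $\Gamma_0\le C\sqrt{nL}\le C\varepsilon_0$. Thus $\Gamma_\ell\le C\varepsilon_\ell$ for every $\ell$, and so $\bar\Delta_\ell\le C\varepsilon_\ell$.

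Let round $T$ lie in phase $K$, so that $n4^K\le4T$. Each main stage is replayed once in every later phase. Hence
$$\mathbb E[R(T)]\le\sum_{\ell\le K}(K-\ell+1)T_\ell\bar\Delta_\ell\le Cn2^K\sqrt L+Cn^2(K+1)^2(L^2+K).$$
The first term is $O(\sqrt{nTL})$. If $K\le2L$, the second is $O(n^2L^4)$. Otherwise $n\le2^{K/2}$, and the second term is $O(n2^K)=O(\sqrt{nT})$. ∎

It remains to prove the linearization lemma.

*Proof of Lemma 2.4.* Write $y_i=y_{i,z_i}(X_i)$ and $Y=\sum_{i\in S}y_i$. In probing order, the summands are martingale differences. So $\mathbb EY=0$ and $\mathbb EY^2\le6\sum_i\pi_i(\sigma)\|z_i\|^2$, which proves the first claim.

Let $q_i$ be the density at $X_i$ of the part of $Q_i$ that is absolutely continuous with respect to $D_i$. Put $a_i=(1+y_i-q_i)_+$, so that $\mathbb Ea_i\le\|Q_i-\nu_{i,z_i}\|_1$. We claim that, pointwise,
$$\prod_{i\in S}q_i\ge1+Y-Y^2-20\sum_{i\in S}(y_i^2+a_i).\tag{8}$$
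If some $i\in S$ has $|y_i|\ge1/4$ or $a_i\ge1/4$, the right side is at most $5/4-5/4=0$. Otherwise, $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives $\log q_i\ge y_i-2y_i^2-2a_i$. Then (8) follows from $x\ge1+\log x$.

For any nonnegative function $h$ of the transcript, backward induction on the decision tree gives $\mathbb E_{\mathbf Q}h\ge\mathbb E_{\mathbf D}[h\prod_{i\in S}q_i]$. Apply this with (8) and (1), first to $h=r_\sigma$ and then to $h=1-r_\sigma$. Since $\mathbb EY=0$, these are the two sides of the second claim. ∎

### 2.3 Shorter Horizons

For $T\ge n^4$, part (a) implies parts (b) and (c). For smaller $T$ we have $\log(2nT)=O(\log2n)$, so a union bound is affordable.

Set $L=\lceil\log_2(2nT)\rceil$, $\rho=C_1\sqrt L$ and $b=C_2L^2$, choosing first $C_1\ge1$ and then $C_2\ge1$ large enough. Apply Lemma 2.2 and (2) with $\lambda=3L$ to every $i$ and $m\le T$. This gives an event $\mathcal G$ of probability at least $1-1/T$ with the following property. For every $i$ and $m$ there is $\zeta\ge0$ with $\|\zeta\|\le\rho/\sqrt m$ such that, for all $z\in[0,3\rho/\sqrt m]^L$, the distribution $E=\mathsf{Sh}_{z,b/m}(\widehat D_{i,m})$ satisfies
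$$s_{z+\zeta}(F_i)-2b/m\le F_E\le(s_{z-\zeta}(F_i))_+\quad\text{on }[0,1).\tag{9}$$
Indeed, $\tau\le CL/m$ gives $e(z)\le b/m$. For $m=1$ we have $E=\delta_1$, which requires no sample.

For part (b), let $\mathcal B=[0,\rho]^L$. For part (c), let $\mathcal B=\{z\ge0:\|z\|\le\rho\}$. The radius $\varrho=\max_{z\in\mathcal B}\|z\|$ is $O(L)$ in the first case and $O(\sqrt L)$ in the second. Let $N_i^t$ be the number of probes of $i$ before round $t$, and put $m_i^t=\max\{1,N_i^t\}$.

> **Algorithm 2.** In round $t$, consider the products $\prod_i\mathsf{Sh}_{z_i,b/m_i^t}(\widehat D_{i,m_i^t})$ with $z_i\sqrt{m_i^t}\in3\mathcal B\cap\mathbb Z^L$. Let $\mathbf E^t$ be one with the largest optimal value, and execute $\mathcal O(\mathbf E^t)$.

For the cube, monotonicity makes the top integer corner a maximizer, so one oracle call suffices. For the ball, we search exhaustively.

*Proof of Theorem 2.1(b) and (c).* Work on $\mathcal G$ and put $v_t=v(\mathbf E^t)$. Suppose $\xi_i\in\mathcal B/\sqrt{m_i^t}$ for all $i$. Since $\mathcal B$ is convex and contains $[0,1]^L$, rounding up gives a candidate with $z_i\ge\xi_i+\zeta_i$. By (9) and (4), every $\sigma$ satisfies
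$$\langle w_\sigma,\xi\rangle\le v_t+\Delta(\sigma)+C\sum_i\pi_i(\sigma)\|\xi_i\|^2.\tag{10}$$
Taking $\xi=0$ shows that $v_t\ge0$.

For the chosen candidate, put $\xi_i^t=z_i+\zeta_i\in4\mathcal B/\sqrt{m_i^t}$. By (9) and (5),
$$v_t+\Delta_t\le\langle w_{\sigma^t},\xi^t\rangle+CL^2Y_t,\qquad Y_t:=\sum_i\pi_i^t/m_i^t.$$

Split the rounds into blocks $I_\ell=[2^\ell,2^{\ell+1})\cap[T]$. Let $t\in I_\ell$ and $t'\in I_{\ell-1}$. Call $i$ *fast* if $m_i^t$ is at least $1024$ times its value at the start of $I_\ell$. Fast items have $8\xi_i^t\in\mathcal B/\sqrt{m_i^{t'}}$. Apply (10) at time $t'$ to eight times the fast part of $\xi^t$, and apply Lemma 2.4 to the rest. We obtain
$$v_t+\Delta_t\le\tfrac18(v_{t'}+\Delta_t)+C\varrho\sqrt{Y_t'}+CL^2Y_t,\tag{11}$$
where $Y_t'$ is the part of $Y_t$ that comes from items that are not fast.

The counting identity gives $\mathbb E\sum_{t\le T}Y_t\le CnL$. It also gives $\mathbb E\sum_{t\in I_\ell}Y_t'\le Cn$, because each item's harmonic sum now spans only a factor of $1024$.

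Let $S_\ell=\mathbb E[\mathbf 1_{\mathcal G}\sum_{t\in I_\ell}(v_t+\Delta_t)]$, so that $S_0\le1$. Average (11) over $t'$, sum over $t$, and drop $\mathbf 1_{\mathcal G}$ from the last two terms. By Cauchy–Schwarz,
$$\tfrac78S_\ell\le\tfrac14S_{\ell-1}+C\varrho\sqrt{n2^\ell}+CL^2\,\mathbb E\sum_{t\in I_\ell}Y_t.$$
Summing over $\ell$ gives $\sum_\ell S_\ell\le C(\varrho\sqrt{nT}+nL^3)$. The failure of $\mathcal G$ adds at most $1$ to the expected regret. ∎

### 2.4 A Matching Lower Bound

A monotone reward can depend on $\Theta(\log n)$ tail scales of each item. We hide one sign at each scale and apply Assouad's method.

**Theorem 2.6.** *For all $n,T\ge1$ and $G>0$, there is a problem of range at most $G$ in which every policy's reward is coordinatewise nondecreasing, and every learner has*
$$\mathbb E[R(T)]=\Omega\big(G\min\{T,\sqrt{nT\log2n}\}\big)$$
*on some product distribution, even under full feedback. Every exact oracle for this problem witnesses strong monotonicity.*

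*Proof.* Put $L=\lfloor\log_9(9n)\rfloor$, $d=nL$ and $\varepsilon=1/(6\sqrt{\max\{T,d\}})$. Then $3^L\le3\sqrt n$ and $\varepsilon\le3^{-L}/2$.

For $\theta\in\{\pm1\}^{n\times L}$, and also for $\theta=0$, let $D_i^\theta$ put mass $9^{-j}+\varepsilon\theta_{ij}3^{-j}$ on $j/L$ for each $j\in[L]$. This mass lies between $\frac12 9^{-j}$ and $\frac32 9^{-j}$. The remaining mass, which is at least $1/2$, is placed at $0$.

There is one policy for each $a\in\{\pm1\}^{n\times L}$, and it probes all items. With $j=\lfloor Lx\rfloor$, let $g_{a,i}(x)=(2+a_{ij})3^j/\sqrt d$ if $j\ge1$, and $g_{a,i}(x)=0$ otherwise. This function is nondecreasing and takes values in $[0,9]$. Let $h$ clip its argument to $[-40,40]$, and define
$$Y_a=\sum_i\big(g_{a,i}(X_i)-\mathbb E_{\mathbf D^0}g_{a,i}\big),\qquad r_a=h(Y_a)-\mathbb E_{\mathbf D^0}h(Y_a).$$
Each $r_a$ is nondecreasing, which gives the last claim by monotone coupling. The rewards lie in $[-80,80]$, and we rescale by $G/160$ at the end.

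Change $\mathbf D^0$ into $\mathbf D^\theta$ one marginal at a time. Under each hybrid, $Y'=Y_a-g_{a,i}(X_i)$ has variance at most $27/2$, and $|\mathbb EY'|\le9+3\varepsilon\sqrt d\le10$. By Chebyshev's inequality, $|Y'|\le31$ with probability at least $23/24$. Thus $\mathbb E[h(Y'+g)-h(Y')]\in[\frac{23}{24}g,g]$ for every $g\in[0,9]$.

Changing marginal $i$ moves signed mass $\varepsilon\theta_{ij}3^{-j}$ from $0$ to each $j/L$. Since $R(a\mid\mathbf D^0)=0$, summing these changes gives
$$\Big|R(a\mid\mathbf D^\theta)-\frac\varepsilon{\sqrt d}\sum_{i,j}\theta_{ij}(2+a_{ij})\Big|\le\frac{\varepsilon\sqrt d}8.$$
Comparing $a$ with the policy indexed by $\theta$, we get
$$\mathrm{OPT}(\mathbf D^\theta)-R(a\mid\mathbf D^\theta)\ge\frac\varepsilon{\sqrt d}\sum_{i,j}(1-\theta_{ij}a_{ij})-\frac{\varepsilon\sqrt d}4.$$

Two sign vectors that differ only at $(i,j)$ have one-sample divergence $\mathrm{KL}\le\chi^2\le4\varepsilon^29^{-j}(2\cdot9^j+2)\le9\varepsilon^2$. By Pinsker's inequality, their $T$-sample laws are within total variation distance $1/2$. So for uniformly random $\theta$, any $a$ computed from at most $T$ samples has $\mathbb E[\theta_{ij}a_{ij}]\le1/2$. Every round therefore has expected regret at least $\varepsilon\sqrt d/4$, and the total is at least $\frac1{24}\min\{T,\sqrt{dT}\}$. ∎

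## 3 Weakly Monotone Stochastic Optimization

We now drop strong monotonicity and allow approximation oracles. Following Hu and Ghuge (2026), a policy has *separate variation* at most $V_0$ if its reward, normalized to $[0,1]$, has total variation at most $V_0$ in each coordinate for all values of the other coordinates.

**Theorem 3.1.** *Consider a weakly monotone problem with a possibly randomized $\alpha$-approximation oracle, and let $L=\lceil\log_2(2nT)\rceil$. With one oracle call per round, the following bounds on expected $\alpha$-regret can be achieved.*

*(a) $CG\big(\sqrt{nTL^3}+V_0nL^3\big)$, if the oracle's policies have separate variation at most $V_0$.*

*(b) $CG\sqrt{nTL(L^2+\log k)}$, if each $D_i$ is supported on a known set of at most $k$ points.*

Let $\Lambda=L^2$ in case (a). In case (b), let $\Lambda=L^2+\log k$ and read $V_0$ as $0$ in the bounds below. Put $\eta=\sqrt{nL\Lambda/T}$. We may assume $\eta\le1/2$, since otherwise the trivial bound suffices. From now on, $r_\sigma$ and $R$ refer to rewards normalized to $[0,1]$. For minimization, normalize the negated cost.

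### 3.1 The Online Algorithm

We keep $\rho$, $b$ and $m_i^t$ from Section 2.3. For a power of two $m$, *epoch $m$* of item $i$ consists of the rounds with $m\le m_i^t<2m$. Each item has at most $L$ epochs, and it is probed at most $2m$ times in epoch $m$.

With $z=(\rho/\sqrt m)\mathbf 1$, put $E_{i,m}=\mathsf{Sh}_{z,b/m}(\widehat D_{i,m})$. The *grid* of the epoch consists of the point $1$ together with the first $m$ samples in case (a), or with the known support in case (b). For $m=1$ the grid is just $\{1\}$. Let $\mathcal K_{i,m}$ be the set of distributions on the grid that dominate $E_{i,m}$. It is closed and convex, and it contains $\delta_1$. To *project* $P$ is to minimize $\mathrm{KL}(\cdot\|P)$ over this set.

> **Algorithm 3.** When an epoch of item $i$ begins, reset $P_i$ to the projection of the uniform distribution on its grid. In round $t$, let $\mathbf P^t=\prod_iP_i$ and execute $\sigma^t=\mathcal O(\mathbf P^t)$. Then, for each $i\in S^t$:
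>
> 1. Let $g_i^t(x)$ be the expected reward of $\sigma^t$ when the items probed before $i$ take their observed values, item $i$ takes the value $x$, and all other items are drawn from $\mathbf P^t$.
> 2. Put $f_i^t(x)=\log\dfrac{1-\eta g_i^t(x)}{1-\eta\int g_i^t\,dP_i^t}$.
> 3. Replace $P_i$ by the projection of $\frac12(1+e^{f_i^t})P_i^t$.

The measure projected in Step 3 has mass one, because $\int e^{f_i^t}dP_i^t=1$.

### 3.2 Regret Analysis

Call epoch $m$ of item $i$ *good* if
$$s_{2z}(F_i)-2b/m\le F_{E_{i,m}}\le F_i\quad\text{on }[0,1),\tag{12}$$
and, in case (a), every interval that avoids the grid has $D_i$-mass at most $16L/m$. Goodness is determined when the epoch begins, and epoch $1$ is always good.

All epochs are good with probability at least $1-2/T$. Indeed, (9) implies (12). The interval condition is trivial for $m<4L$. For larger $m$, cut the quantile scale into $\lfloor m/(4L)\rfloor$ equal cells. The condition holds if every cell contains a sample. Each cell is empty with probability at most $e^{-4L}$, and there are at most $nT^2$ cells in all.

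**Lemma 3.2.** *Summed over any initial segment of the probes of item $i$ in a good epoch,*
$$\sum_t\int f_i^t\,dD_i\le C(\Lambda+\eta V_0L^2).$$

*Proof.* By (12) and Lemma 2.3(b), there is $U\succeq E_{i,m}$ such that, with $y=y_{i,2z}$,
$$\|y\|_{D_i}^2+\|U-(1+y)D_i\|_1\le CL^2/m.$$
Round $U$ upward to the grid to obtain $Q\in\mathcal K_{i,m}$. In case (b), $Q=U$. In case (a), an interval $I$ that avoids the grid has
$$U(I)\le D_i(I)+\|y\|_{D_i}\sqrt{D_i(I)}+CL^2/m\le CL^2/m,$$
so $\|F_Q-F_U\|_\infty\le CL^2/m$.

Write $f=f_i^t$ and $\psi=\log\frac{1+e^f}2=\frac f2+\log\cosh\frac f2$. Since $|f|\le2\eta\le1$, we have $|\psi|\le|f|$ and $\psi\ge f/2+f^2/10$.

At the start of the epoch, the Pythagorean inequality bounds $\mathrm{KL}(Q\|P_i)$ by the logarithm of the grid size, which is at most $C\Lambda$. Each reweighting subtracts exactly $\int\psi\,dQ$ from this divergence, and projection does not increase it. Hence $\sum_t\int\psi\,dQ\le C\Lambda$.

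In case (a), $g_i^t$ is an average of coordinate sections of $r_{\sigma^t}$, so its variation is at most $V_0$. As $\psi$ is a $2\eta$-Lipschitz function of $g_i^t$, integration by parts gives $|\int\psi\,d(Q-U)|\le C\eta V_0L^2/m$. Thus, in both cases,
$$\begin{aligned}\int\psi\,dQ&\ge\frac12\int f\,dD_i+\frac1{10}\|f\|_{D_i}^2-\|f\|_{D_i}\|y\|_{D_i}-\frac{C(1+\eta V_0)L^2}m\\&\ge\frac12\int f\,dD_i-\frac{C(1+\eta V_0)L^2}m.\end{aligned}$$
Summing over at most $2m$ probes proves the lemma. ∎

*Proof of Theorem 3.1.* Let $W_j$ be the expected reward of continuing $\sigma^t$ under $\mathbf P^t$ after its first $j$ actual observations. Then $W_0=R(\sigma^t\mid\mathbf P^t)$, and the last $W_j$ is the realized reward $r^t$. If $i$ is the $j$th item probed, then $f_i^t(X_i^t)=\log(1-\eta W_j)-\log(1-\eta W_{j-1})$. The updates therefore telescope along the execution:
$$\sum_{i\in S^t}f_i^t(X_i^t)=\log\frac{1-\eta r^t}{1-\eta W_0}\ge\eta\big(R(\sigma^t\mid\mathbf P^t)-r^t\big)-\eta^2.$$

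Let $\mathcal G_t$ be the event that all epochs begun by round $t$ are good. It is determined before the oracle call, and it decreases with $t$. Multiply the last display by $\mathbf 1_{\mathcal G_t}$, apply (1), and sum over $t$. Lemma 3.2, applied to at most $nL$ epochs, gives
$$\sum_t\mathbb E\Big[\mathbf 1_{\mathcal G_t}\big(R(\sigma^t\mid\mathbf P^t)-R(\sigma^t\mid\mathbf D)\big)\Big]\le\eta T+\frac{CnL\Lambda}\eta+CV_0nL^3.$$
On $\mathcal G_t$ we have $\mathbf P^t\succeq\mathbf D$. By weak monotonicity and the oracle's guarantee, the expected $\alpha$-regret incurred on these events is at most $G$ times the left side. Their complements add at most $2G$. Substituting the value of $\eta$ finishes the proof. ∎

**Remark (Computation).** The algorithm needs $g_i^t$ only on the grid. Polynomially many offline simulations of $\sigma^t$ estimate all these values within $1/(nT)$, except with probability $1/T$. Using the estimates in Step 2 keeps the update normalized and changes $f_i^t$ by at most $4\eta/(nT)$ on the grid. The regret bound then changes by $O(G)$. Each projection is a convex program over the grid.

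**Remark (Unknown supports).** Suppose the supports have size at most $k$ but are unknown. Then (a) holds with $k$ in place of $V_0$ and no variation assumption. Indeed, rounding $U$ moves at most $k$ atoms of mass $O(L^2/m)$ each, and $|\psi|\le2\eta$.

## 4 Applications

**Problems with exact oracles.** Hu and Ghuge (2026, Section 4) verify strong monotonicity for series testing, best-of-$K$ selection, prophet inequalities, Pandora's box and stochastic knapsack. Theorem 2.1 applies to all of them, given an exact oracle. Theorem 2.6 concerns the class as a whole, so individual problems may admit smaller regret.

**Adaptive approximation oracles.** Consider stochastic knapsack with known supports of size $k$ and the adaptive $(1/2-\varepsilon)$-approximation oracle used by Agarwal et al. (2026). Theorem 3.1(b) gives approximation regret $\widetilde O(G\sqrt{nT\log 2k})$, compared with $\widetilde O(G\sqrt{nkT})$ in Zhuo and Nagarajan (2026).

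**Sample complexity.** Our estimates also determine the logarithm in the $\widetilde\Theta(n/\varepsilon^2)$ bound of Guo et al. (2021).

**Corollary 4.1.** *For small $\varepsilon>0$, the worst-case number of full samples needed for expected suboptimality $\varepsilon$ in a strongly monotone problem with rewards in $[0,1]$ is $\Theta(n\log(2n)/\varepsilon^2)$.*

*Proof.* The lower bound is the one-round estimate in the proof of Theorem 2.6. For the upper bound, take $L=\lceil\log_22n\rceil$ and $m\ge nL$, and return $\sigma=\mathcal O(\widehat{\mathbf D})$ for $\widehat{\mathbf D}=\prod_i\widehat D_{i,m}$. The empirical marginals are independent and unbiased, so $\mathbb E\,v(\widehat{\mathbf D})\ge0$. Lemma 2.2 with $z=0$, together with (5), gives
$$\mathbb E\Delta(\sigma)\le\mathbb E\Big[\sqrt6\|\zeta\|+C\sum_i(\|\zeta_i\|^2+\tau_i)\Big]\le C\sqrt{nL/m}.\qquad∎$$

## 5 Concluding Remarks

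Both closing questions of Hu and Ghuge (2026) now have answers. Under strong monotonicity, regret $O(G\sqrt{nT})$ is impossible, and the minimax rate is $\Theta(G\sqrt{nT\log2n})$ for $T\ge n\log^52n$. Under weak monotonicity with fixed $V_0>0$, the minimax rate is $\widetilde\Theta(G\sqrt{nT})$. The lower bound there is Theorem 2.6, with its monotone rewards scaled to have variation at most $V_0$.

Three points remain open. For $T<n^3\log^72n$, we do not attain the optimal rate oracle-efficiently. For $T$ between $n\log2n$ and $n\log^52n$, our upper and lower bounds do not match. Finally, Theorem 2.1 uses exactness of the oracle, and we do not know whether it extends to approximation oracles.
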